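\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}^{d-1}}
\newcommand{\cov}{\operatorname{cov}}

\title{How many feature maps does a neural tangent kernel need?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Learning guarantees for random feature approximation usually assume bounded features. To cover the neural tangent kernel (NTK) in dimension $d$, Nguyen and M\"ucke allowed a sum of $p$ feature maps and took $p=d+2$. We ask how many maps are needed. For dot-product kernels on the sphere we prove a dichotomy, under a logarithmic moment condition. If the even or the odd part of the kernel is a nonconstant polynomial, then a dimension-free bound requires order $d$ maps. Otherwise $o(d)$ maps attain asymptotically the smallest conceivable bound. For the NTK of ReLU, softplus and SiLU networks with layer weight $\tau$ and bias parameter $\gamma\in[0,1]$ we find the whole trade-off: the optimal bound with $p$ maps is
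\[
\tfrac12\sqrt{(1+\tau^2)\,\tfrac dp\,\bigl(1-\gamma^{4/d}\bigr)}+O(1),
\]
uniformly in $d$, $p$ and $\gamma$. The number of maps needed is therefore of order $1+\min\{d,\log(1/\gamma)\}$.
\end{abstract}

\section{Introduction}

Kernel methods come with sharp statistical guarantees, but the Gram matrix of a large data set is too expensive to store and to process. Random feature approximation \cite{RR07} avoids this matrix by writing the kernel as an expected product of features and replacing the expectation by an average over $M$ draws. For ridge regression with uniformly bounded features, \cite{RR17} showed that about $\sqrt n\log n$ draws preserve the basic learning rate for $n$ samples. Nguyen and M\"ucke \cite{NM23} extended this to general spectral methods. They also enlarged the admissible representations: one draw may contribute $p$ features, provided that their squares sum to at most $\kappa^2$. Their motivation was the neural tangent kernel (NTK) \cite{JGH18}, which they represent with $p=d+2$ maps in input dimension $d$. Sums of maps are also used in \cite{NM25}. They have a cost. The sufficient number of draws in \cite{NM23} is proportional to $p$, and each draw adds $p$ trainable parameters.

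A kernel has many representations, however, and the one suggested by the network need not be the best. In this paper we ask whether the sum is necessary and, more precisely, how the smallest possible bound $\kappa$ depends on $p$. We first identify the dot-product kernels on the sphere, and hence the activations, for which order $d$ maps are unavoidable. For a class of rectifying activations we then compute the optimal $\kappa$ up to an additive constant, for all $p$ and $d$. The answer is governed by the bias parameter $\gamma$ of the NTK. It interpolates between order $d$ maps at $\gamma=0$ and a single map for fixed $\gamma>0$.

The closest earlier result that we know is in \cite{DFGS17}, where complex scalar features for the linear kernel on the sphere are shown to need the bound $\sqrt{d/2}$. It is also well known that the odd part of a ReLU kernel without bias is linear \cite{Bach17,BJKK19}. These two facts explain the lower bound at the endpoint $\gamma=0$. Constructions of features for dot-product and tangent kernels include \cite{KK12,ZHA21,HZA22}; they aim at accurate kernel approximation rather than the optimal uniform bound. On finite sets our question is related to Grothendieck inequalities. Truncating Gaussian features on $N$ points costs a factor $\log N$ \cite{CW04}, this order is sharp \cite{AMMN06}, and rank constrained versions are studied in \cite{BOV14}. If the two arguments of the kernel may use different features, then a constant suffices \cite{NMS14}, but the approximate kernel is no longer positive semidefinite. From this literature we borrow truncation and Krivine's idea \cite{Kri77} of preprocessing a kernel by an inverse power series.

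Section 2 fixes the setting. Section 3 states and discusses the results, and Section 4 evaluates the main formula. All proofs are in the appendix.

{\bf Notation.} We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the $L^2$ norm under the uniform distribution on $\Sp$, $d\ge2$. For kernels, $K\preccurlyeq K'$ means that $K'-K$ is positive semidefinite. Products and powers of kernels are pointwise, and we use freely that products preserve positive semidefiniteness. We write $u\lesssim v$ if $u\le Cv$, and $u\simeq v$ if also $v\lesssim u$. The constants $c,C>0$ may change from line to line and never depend on $d$ or $p$.

\section{Setup}

\subsection{Motivation of Sums of Feature Maps}

\begin{definition}
A representation of order $p$ of a kernel $K$ on $\mathcal X$ consists of a probability space $(\Omega,\pi)$ and a measurable map $\varphi=(\varphi^{(1)},\dots,\varphi^{(p)}):\mathcal X\times\Omega\to\R^p$ such that, for all $x,y$,
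\[
K(x,y)=\cov(\varphi)(x,y):=\sum_{i=1}^p\int_\Omega\varphi^{(i)}(x,\omega)\varphi^{(i)}(y,\omega)\,d\pi(\omega).
\]
Its bound is $\sup_{x,\omega}|\varphi(x,\omega)|$. We denote by $\kappa_p(K)$ the infimum of the bound over all representations of order $p$.
\end{definition}

Thus $\kappa_p(K)$ is the best constant in the kernel assumption of \cite{NM23}. Clearly $\kappa_p(K)^2\ge\sup_xK(x,x)$. Our main example is the NTK in the form given there, with Gaussian weights $\omega\sim\mathcal N(0,I_d)$:
\begin{equation}\label{NTK}
K_\gamma(x,y)=\E\Bigl[\sigma(\omega^\top x)\sigma(\omega^\top y)+\tau^2(x^\top y+\gamma^2)\,\sigma'(\omega^\top x)\sigma'(\omega^\top y)\Bigr].
\end{equation}
We fix $\tau\ne0$ and a locally absolutely continuous activation $\sigma$ such that $\sigma$ and $\sigma'$ are square integrable for $\mathcal N(0,1)$. The representation of order $d+2$ consists of $\sigma(\omega^\top x)$, $\tau\gamma\sigma'(\omega^\top x)$ and the coordinates of $\tau x\sigma'(\omega^\top x)$. It is bounded if $\sigma$ and $\sigma'$ are.

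Unless stated otherwise, $\mathcal X=\Sp$. We write $t=x^\top y$ and identify a function of $t$ with the corresponding kernel. Let $\sigma_k$ be the coefficients of $\sigma$ in the orthonormal Hermite basis. Then $\sigma'$ has coefficients $\sqrt{k+1}\,\sigma_{k+1}$, and Mehler's formula gives
\begin{equation}\label{coef}
K_\gamma=\sum_{k\ge0}a_kt^k,\qquad a_k=(1+\tau^2k)\sigma_k^2+\tau^2\gamma^2(k+1)\sigma_{k+1}^2 .
\end{equation}
These coefficients do not depend on $d$, but $\kappa_p(K_\gamma)$ does.

\subsection{Dot-product kernels and spherical harmonics}

We recall some standard facts, see \cite{DX13}. Let $\Pi_k$ be the orthogonal projection onto the spherical harmonics of degree $k$. This space has dimension at most $d^k$, so $\|\Pi_kv\|_\infty\le d^{k/2}\|\Pi_kv\|$. Let $P_k$ be the associated Gegenbauer polynomial with $P_k(1)=1$, and put
\[
\Lambda_k:=P_k'(1)=\frac{k(k+d-2)}{d-1}.
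\]
The spherical Laplacian acts in degree $k$ as $-(d-1)\Lambda_k$. A continuous kernel $g(t)$ is positive semidefinite if and only if $g=\sum_k\hat g(k)P_k$ with summable $\hat g(k)\ge0$. For $v\in L^2(\Sp;\R^p)$ and a Haar distributed orthogonal matrix $O$,
\begin{equation}\label{rot}
\E\langle v(Ox),v(Oy)\rangle=\sum_k\|\Pi_kv\|^2P_k(t).
\end{equation}
In particular, every representation $\varphi$ of $g$ satisfies $\E\|\Pi_k\varphi\|^2=\hat g(k)$. Finally, Bernstein's inequality on great circles shows that a real polynomial $v$ of degree at most $m$ satisfies $|\nabla v|\le m\|v\|_\infty$, where $\nabla$ is the spherical gradient.

\section{Main Results}

\subsection{Assumptions and Main Results}

\begin{assumption}[Kernel]\label{ass:kernel}
The kernel is $f(t)=\sum_{k\ge0}a_kt^k$, where the $a_k\ge0$ do not depend on $d$ and $\sum_ka_k\log(k+2)<\infty$.
\end{assumption}

This is slightly stronger than $f(1)<\infty$. The NTK satisfies it if $\sigma$ is a polynomial, or if $\sigma'$ has bounded variation (Proposition \ref{p:coef}). Our sharp formula concerns a smaller class.

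\begin{assumption}[Rectifier]\label{ass:rect}
We have $\sigma(u)-\sigma(-u)=u$, and $\sigma''$ is a finite signed measure whose Fourier transform $\mu(\xi)=\int e^{-i\xi u}\sigma''(du)$ satisfies
\[
\mu(\xi)\simeq w(\xi):=(1+|\xi|)^{\alpha}e^{-\beta|\xi|},
\]
where either $\beta>0$ and $\alpha\in\R$, or $\alpha=\beta=0$.
\end{assumption}

For ReLU, $\mu=1$. For softplus, $\sigma(u)=\log(1+e^u)$, we have $\mu=\mu_0:=\pi\xi/\sinh(\pi\xi)$. For SiLU, $\sigma(u)=u/(1+e^{-u})$, we have $\mu=\mu_0-\xi\mu_0'=\pi^2\xi^2\cosh(\pi\xi)/\sinh^2(\pi\xi)$. All three satisfy the assumption.

Both of our main upper bounds rest on a decomposition
\[
K=\text{CLIPPED PART}+\text{REMAINDER}.
\]
We start from features for the terms of low degree and cut off their rare large values. This adds unwanted terms of higher degree to the covariance. If the kernel already contains enough of these degrees, then the remainder is positive semidefinite and can be represented separately. The lower bounds quantify what happens when it does not.

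\begin{theorem}\label{theo1}
Under Assumption \ref{ass:kernel} the following holds.
\begin{itemize}
\item[a)] If the even or the odd part of $f$ is a nonconstant polynomial, then $\kappa_p(f)^2\simeq1+d/p$ for all $d$ and $p$.
\item[b)] Otherwise there are integers $p_d=o(d)$ with $\kappa_{p_d}(f)^2\to f(1)$ as $d\to\infty$. In particular, $\kappa_1(f)^2=o(d)$.
\end{itemize}
No fixed rate can replace $o(d)$: for any positive integers $m_d\to\infty$ there is a kernel of type b) with $p\,\kappa_p(f)^2\ge(d-1)/(4m_d^2)$ for all $d$ and $p$.
\end{theorem}

\begin{corollary}\label{cor1}
Suppose that $K_\gamma$ satisfies Assumption \ref{ass:kernel}. For $\gamma=0$, case a) occurs exactly when the even or the odd part of $\sigma$ is a nonconstant polynomial. For $\gamma\ne0$, it occurs exactly when $\sigma$ itself is a nonconstant polynomial.
\end{corollary}

A rectifier therefore changes sides as soon as the bias is switched on. The next theorem describes this transition. Set
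\[
a:=\frac{1+\tau^2}{4},\qquad D_\gamma:=d\bigl(1-\gamma^{4/d}\bigr)\simeq\min\{d,\log(1/\gamma)\}.
\]

\begin{theorem}\label{theo2}
Under Assumption \ref{ass:rect} there is a constant $\bar C$, depending only on $\sigma$ and $\tau$, such that for all $d\ge2$, $p\ge1$ and $\gamma\in[0,1]$,
\[
\Bigl|\,\kappa_p(K_\gamma)-\sqrt{aD_\gamma/p}\,\Bigr|\le\bar C .
\]
Hence, for $\kappa>\bar C$, the least $p$ with $\kappa_p(K_\gamma)\le\kappa$ lies between $aD_\gamma/(\kappa+\bar C)^2$ and $1+aD_\gamma/(\kappa-\bar C)^2$.
\end{theorem}

One may try to lower the bound by accepting a small error in the kernel. Up to the additive constant, no perturbation does better than adding a bias.

\begin{corollary}\label{cor2}
Under Assumption \ref{ass:rect}, uniformly in $d$, $p$ and $\varepsilon\in[0,1]$,
\[
\inf\Bigl\{\kappa_p(K):\ \sup_{x,y}|K(x,y)-K_0(x,y)|\le\varepsilon\Bigr\}=\sqrt{a\,\frac dp\,\bigl(1-\varepsilon^{2/d}\bigr)}+O(1).
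\]
\end{corollary}

The normalization of the inputs matters as well. On the ball, the ReLU kernel needs order $d$ maps whatever the bias.

\begin{corollary}\label{cor3}
If $\sigma$ is ReLU and $\mathcal X$ is the closed unit ball, then $p\,\kappa_p(K_\gamma)^2\ge a(d-1)/16$ for every $\gamma$.
\end{corollary}

Finally, we ask whether the scalar features can be single neurons. A \emph{ridge representation} has the form $h_\theta(\omega^\top x)$ with real functions $h_\theta$, where $\omega\sim\mathcal N(0,I_d)$ and $\theta$ are independent. Put $N\sigma(u):=u\sigma'(u)-\sigma''(u)$.

\begin{proposition}\label{ridge}
a) If $\sigma\in C^2$ and $\sigma$, $\sigma'$, $N\sigma$ are bounded, as for $\tanh$, then $K_\gamma$ has a ridge representation with squared bound at most
\[
\|\sigma\|_\infty^2+\tau^2\gamma^2\|\sigma'\|_\infty^2+\tfrac8\pi\tau^2\|\sigma\|_\infty\|N\sigma\|_\infty .
\]
b) Under Assumption \ref{ass:rect}, $K_\gamma$ has no bounded ridge representation, for any $d$ and $\gamma$.
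\end{proposition}

Let us relate these results to learning. For targets in the reproducing kernel Hilbert space, \cite{NM23} obtains an excess risk of order $n^{-1/2}$ from $M\gtrsim p\sqrt n\log n$ draws. Apart from $p$, the kernel enters the constants only through $\kappa$ and through the norm and trace of its integral operator, both of which lie in $[a_0,K_\gamma(x,x)]$. Even when the representation of order $d+2$ is bounded, this gives $pM$ of order $d^2\sqrt n\log n$ parameters. For fixed $\gamma\in(0,1]$ and a rectifier or $\tanh$, our scalar representations give order $\sqrt n\log n$ parameters for the same kernel, with no dependence on $d$.

Two limitations should be noted. The features behind Theorems \ref{theo1} and \ref{theo2} use Gaussian fields, and we do not claim that they are cheap to evaluate. Also, our lower bounds concern the boundedness assumption. They do not exclude good learning guarantees for unbounded features.

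\section{Numerical Illustration}

The table evaluates $D_\gamma$, which takes the place of $d$ in Theorem \ref{theo2}. It shows the leading term only and involves no simulation. The first row is the input dimension of the SUSY experiment in \cite{NM23}. Even a very small bias removes most of the dependence on a large dimension.
\begin{center}
\begin{tabular}{r|cccc}
$d$&$\gamma=10^{-1}$&$\gamma=10^{-2}$&$\gamma=10^{-4}$&$\gamma=0$\\\hline
$14$&$6.7$&$10.2$&$13.0$&$14$\\
$100$&$8.8$&$16.8$&$30.8$&$100$\\
$1000$&$9.2$&$18.3$&$36.2$&$1000$
\end{tabular}
\end{center}

\appendix
\section{Appendix}

Appendix I proves the results of Section 3. It uses auxiliary facts about kernels from Appendix II and two tail bounds from Appendix III. We usually suppress the argument $\omega$.

\subsection{Appendix I}

We begin with the two halves of Theorem \ref{theo1}.

\begin{proposition}\label{p:bern}
Let $f$ satisfy Assumption \ref{ass:kernel}, let $g$ be its even or odd part, and let $m\ge1$. Then
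\[
\kappa_1(f)+\sum_{k>m}d^{k/2}\hat g(k)^{1/2}\ \ge\ \frac1m\Bigl((d-1)\sum_{k\le m}\Lambda_k\hat g(k)\Bigr)^{1/2}.
\]
In particular, if $g$ is a polynomial of degree $m$, then $\kappa_1(f)^2\ge(d-1)g'(1)/m^2$.
\end{proposition}

\begin{proof}
Let $\varphi$ be a scalar representation of $f$ with bound $\kappa$. With the appropriate sign, $\psi(x)=\frac12(\varphi(x)\pm\varphi(-x))$ represents $g$, and $|\psi|\le\kappa$. Put $v=\sum_{k\le m}\Pi_k\psi$. Then $\|v\|_\infty\le\kappa+\sum_{k>m}d^{k/2}\|\Pi_k\psi\|$. By Bernstein's and Minkowski's inequalities,
\[
\Bigl((d-1)\sum_{k\le m}\Lambda_k\hat g(k)\Bigr)^{1/2}=\bigl(\E\|\nabla v\|^2\bigr)^{1/2}\le m\Bigl(\kappa+\sum_{k>m}d^{k/2}\hat g(k)^{1/2}\Bigr).
\]
If $g$ has degree $m$, then the last sum vanishes and $\sum_k\Lambda_k\hat g(k)=g'(1)$.
\end{proof}

\begin{proposition}\label{p:muntz}
Let $f$ be as in Theorem \ref{theo1} b). Fix $\varepsilon\in(0,1)$ and let $p=\lceil\varepsilon d\rceil$. Then $\kappa_p(f)^2\to f(1)$ as $d\to\infty$.
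\end{proposition}

\begin{proof}
Fix $\eta\in(0,1)$ and $k_0\ge1$. In the first three steps we treat one index $1\le k\le k_0$ with $a_k>0$. By hypothesis, the set $\mathcal M$ of all $m>k_0$ with $a_m>0$ and $m\equiv k\pmod 2$ is infinite.

\emph{Step 1: orthogonal corrections.} Let $G(x)\in\R^p$ consist of independent centered Gaussian fields with covariance $t^k$. Set $F=G/\sqrt p$ and $S=\sup_x|F(x)|$. By Proposition \ref{p:gauss}, every moment of $S$ is bounded in $d$, and there is $B\ge1$, depending only on $k$ and $\varepsilon$, with $\PP(S>B)\le e^{-d}$.

Let $L_j$ be the monic orthogonal polynomials of the $\chi^2_{p+2}$ distribution. These rescaled Laguerre polynomials satisfy
\[
L_{j+1}(s)=(s-p-2-4j)L_j(s)-2j(p+2j)L_{j-1}(s),\qquad \E L_j(\chi^2_{p+2})^2=\prod_{i=1}^j2i(p+2i).
\]
By Laguerre's differential equation, each coordinate of $g\mapsto gL_j(|g|^2)$ lies in the Hermite space of degree $2j+1$ on $\R^p$. Define
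\[
Q_{j,p}(v)=p^{-j}L_j(p(1+v)),\qquad V_j=F\,Q_{j,p}(|F|^2-1).
\]
The recurrence shows that $Q_{j,p}(v)\to v^j$ coefficientwise as $p\to\infty$. Weighting the $\chi^2_p$ density by $s/p$ gives the $\chi^2_{p+2}$ density. Hence Mehler's formula yields
\begin{equation}\label{chaos}
\E\langle V_i(x),V_j(y)\rangle=\delta_{ij}\,n_{j,p}\,t^{(2j+1)k},\qquad n_{j,p}=p^{-2j}\prod_{l=1}^j2l(p+2l)=O(p^{-j}).
\end{equation}

\emph{Step 2: admissible corrections.} Let $J$ be the set of even $j\ge2$ for which there is $m=m(k,j)\in\mathcal M$ with
\[
(2j+1)k\le m\le(2j+1)k+j .
\]
Since $t^2-1/d=(1-1/d)P_2\succcurlyeq0$, we have $t^l\preccurlyeq d\,t^{l+2}$ for all $l\ge0$. The difference $m-(2j+1)k$ is even and at most $j$. Thus, for fixed $j\in J$,
\begin{equation}\label{absorb}
n_{j,p}\,t^{(2j+1)k}\preccurlyeq n_{j,p}\,d^{j/2}\,t^{m(k,j)},\qquad n_{j,p}\,d^{j/2}\to0 .
\end{equation}
For every $m\in\mathcal M$, the set $J$ contains all even integers in $[\frac{m-k}{2k+1},\frac{m-k}{2k}]$. The sum of their reciprocals tends to $\frac12\log(1+\frac1{2k})>0$ as $m\to\infty$. Therefore $\sum_{j\in J}1/j=\infty$.

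\emph{Step 3: clipping by a polynomial.} M\"untz's theorem \cite{BE95} states that this divergence makes the span of $1$ and $v^j$, $j\in J$, dense in $C[0,B^2]$. After correcting the constant term, we obtain a finite sum $Q(v)=1+\sum_{j\in J}c_{k,j}v^j$, independent of $d$, with
\[
|Q(v)-(1+v)^{-1/2}|\le\eta/B\quad\text{on }[0,B^2].
\]
As $Q$ is even, it follows that $s|Q(s^2-1)|\le1+\eta$ for all $0\le s\le B$. Put $\varphi_k=F+\sum_jc_{k,j}V_j$. On the event $S\le B$ we have $\sup_x|\varphi_k(x)|\le1+\eta+o(1)$. Everywhere, $\sup_x|\varphi_k(x)|$ is bounded by a polynomial in $S$ that does not depend on $d$. By the Cauchy--Schwarz inequality, the event $S>B$ contributes $o(1)$ to $\E\sup_x|\varphi_k(x)|^2$. Proposition \ref{p:rules} c) and \eqref{chaos} give
\[
\limsup_{d\to\infty}\kappa_p(\cov\varphi_k)\le1+\eta,\qquad\cov\varphi_k=t^k+\sum_jc_{k,j}^2n_{j,p}\,t^{(2j+1)k}.
\]

\emph{Step 4: the remainder.} For $m>k_0$ let
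\[
R_m=a_mt^m-\sum_{(k,j):\,m(k,j)=m}a_kc_{k,j}^2n_{j,p}\,t^{(2j+1)k},
\]
so that $f=a_0+\sum_{1\le k\le k_0}a_k\cov\varphi_k+\sum_{m>k_0}R_m$. Only finitely many pairs $(k,j)$ occur. By \eqref{absorb}, all $R_m$ are therefore positive semidefinite for large $d$. Each $R_m$ has degree at most $m$, and $R_m(1)\le a_m$. Propositions \ref{p:rules} a) and \ref{p:gauss} imply
\[
\limsup_{d\to\infty}\kappa_p(f)^2\le(1+\eta)^2f(1)+\frac C\varepsilon\sum_{m>k_0}a_m\log(m+2)
\]
with an absolute constant $C$. Let $k_0\to\infty$ and $\eta\to0$, and recall that $\kappa_p(f)^2\ge f(1)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo1}]
a) Applying Proposition \ref{p:gauss} to each $a_kt^k$ and summing with Proposition \ref{p:rules} a) gives $\kappa_p(f)^2\lesssim1+d/p$. Conversely, $\kappa_p(f)^2\ge f(1)$, and $p\,\kappa_p(f)^2\ge\kappa_1(f)^2\gtrsim d$ by Propositions \ref{p:rules} b) and \ref{p:bern}.

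b) Use Proposition \ref{p:muntz} and let $\varepsilon=\varepsilon_d$ tend to zero sufficiently slowly. Then $\kappa_1(f)^2\le p_d\,\kappa_{p_d}(f)^2=o(d)$.

For the last claim let $d_k=\max(\{2\}\cup\{d:m_d<k\})$. Put $a_0=a_1=1$ and $a_k=\frac12(4d_k)^{-k}$ for $k\ge2$. The odd part $g$ satisfies $\hat g(1)\ge1$ and $\hat g(k)\le\sum_{j\ge k}a_j\le(4d_k)^{-k}$ for $k\ge2$. If $k>m_d$, then $d\le d_k$. So Proposition \ref{p:bern} with $m=m_d$ gives $2\kappa_1(f)\ge\kappa_1(f)+1\ge\sqrt{d-1}/m_d$. Finally use $p\,\kappa_p^2\ge\kappa_1^2$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor1}]
By \eqref{coef}, if $\gamma=0$, then $a_k>0$ exactly when $\sigma_k\ne0$. If $\gamma\ne0$, then $a_k>0$ exactly when $\sigma_k\ne0$ or $\sigma_{k+1}\ne0$. In the second case a nonpolynomial $\sigma$ produces infinitely many positive coefficients of each parity, while a polynomial $\sigma$ produces a polynomial kernel of the same degree.
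\end{proof}

We turn to Theorem \ref{theo2}. From here on, constants do not depend on $\gamma$ either. The lower bound uses only that the odd part of the kernel is nearly linear.

\begin{proposition}\label{p:lower}
Let $\gamma\in[0,1]$ and $B>0$. Suppose that a kernel $K$ on $\Sp$ satisfies $|K(x,y)-at-e(t)|\le B\gamma^2$ for all $x,y$, where $e$ is an even function. Then $\kappa_p(K)\ge\sqrt{aD_\gamma/p}-C$, where $C$ depends only on $a$ and $B$.
\end{proposition}

\begin{proof}
Since $\kappa_p\ge\kappa_1/\sqrt p$, we may take $p=1$. Put $z=\sqrt{D_\gamma}$. We may assume $z>2$, and then $d\ge5$. Let $\psi$ be the odd part of a scalar representation with bound $\kappa$, and let $e_k=\E\|\Pi_k\psi\|^2$. The covariance of $\psi$ differs from $at$ by at most $B\gamma^2$. By \eqref{rot}, the same holds for $g=\sum_{k\text{ odd}}e_kP_k$.

Laplace's formula reads $P_k(t)=\E(t+i\sqrt{1-t^2}\,u_1)^k$, with $u$ uniform on $\mathbb S^{d-2}$. It gives $|P_k(\frac12)|\le\frac14+\frac3{4(d-1)}\le\frac7{16}$ for $k\ge2$. Hence $\frac18\sum_{k\ge3}e_k\le g(1)-2g(\frac12)\le3B\gamma^2$, and so
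\begin{equation}\label{energy}
\E\|\psi-\Pi_1\psi\|^2\le24B\gamma^2,\qquad e_1\ge a-25B\gamma^2 .
\end{equation}

Let $U=\sqrt d\,|x_1|$ with $x$ uniform on $\Sp$ and independent of $\omega$. For fixed $\omega$, the function $|\Pi_1\psi|$ is distributed as $\|\Pi_1\psi\|\,U$. Moreover, $|\psi-\Pi_1\psi|\ge(|\Pi_1\psi|-\kappa)_+$. The map $s\mapsto(\sqrt s\,U-\kappa)_+^2$ is convex, so Jensen's inequality in $\omega$ yields
\[
24B\gamma^2\ge\E(\sqrt{e_1}\,U-\kappa)_+^2\ge\bigl(\sqrt{e_1}(z-1)-\kappa\bigr)_+^2\,\PP(U\ge z-1).
\]
The density of $U$ is $c_d(1-u^2/d)^{(d-3)/2}$ on $[0,\sqrt d)$, where $c_d\to\sqrt{2/\pi}$. On $[z-1,z)$ it is positive and at least $c(1-z^2/d)^{d/2}=c\gamma^2$. Thus $\kappa\ge\sqrt{e_1}(z-1)-\sqrt{24B/c}$, also when $\gamma=0$. Finally, \eqref{energy} gives $\sqrt{e_1}\ge\sqrt a-5\sqrt B\gamma$, and $\gamma z\le1$ because $z^2\le4\log(1/\gamma)$.
\end{proof}

Under Assumption \ref{ass:rect} we have $\sigma_1=\frac12$ and $\sigma_k=0$ for odd $k\ge3$. So \eqref{coef} becomes
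\begin{equation}\label{split}
K_\gamma=a_0+at+\gamma^2f_1+f_2,
\end{equation}
where $a_0=\sigma_0^2+\tau^2\gamma^2/4$ and
\[
f_1=\tau^2\sum_{k\text{ odd}}(k+1)\sigma_{k+1}^2t^k,\qquad f_2=\sum_{k\ge2\text{ even}}(1+\tau^2k)\sigma_k^2t^k .
\]
By Proposition \ref{p:coef}, there is a constant $A$ with $f_i^3\preccurlyeq A^2f_i$ for $i=1,2$. Proposition \ref{p:sine} then gives $\kappa_1(f_i)\le C$. It remains to treat the linear term with the help of $\gamma^2f_1$.

\begin{proposition}\label{p:upper}
Under Assumption \ref{ass:rect}, $\kappa_p(at+\gamma^2f_1)\le\sqrt{aD_\gamma/p}+C$ for all $\gamma\in[0,1]$.
\end{proposition}

\begin{proof}
By Propositions \ref{p:coef} and \ref{p:walk}, there are constants $c_1,C_1>0$ with
\begin{equation}\label{room}
\hat f_1(k)\ge c_1e^{-C_1\sqrt{\Lambda_k}}\qquad\text{for all odd }k.
\end{equation}
Fix $C_0\ge\max\{8,C_1^2\}$ so large that $16a\,c_1^{-1}e^{-C_0^2/8}\le\frac12$, and put $z=\sqrt{D_\gamma/p}+C_0$.

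CASE $d/p\le z^2+1$. The map $\varphi(x)=x$ shows that $\kappa_d(t)=1$. By Proposition \ref{p:rules} b), $\kappa_p(t)^2\le\max\{1,d/p\}\le z^2+1$. The claim follows by adding a representation of $\gamma^2f_1$.

CASE $d/p>z^2+1$. Then $\gamma>0$. Define
\[
\ell(x)=\sqrt{d/p}\,(x_1,\dots,x_p),\qquad\bar\ell=\ell\min\{1,z/|\ell|\},\qquad\delta=\|\ell-\bar\ell\|^2 .
\]
Proposition \ref{p:clip} gives $\delta\le8\gamma^2e^{-C_0z/4}$, and so $\sqrt\delta\le1/(2z)$. Since $\Pi_1\ell=\ell$ and $\|\ell\|=1$, we have $\|\Pi_1\bar\ell\|\ge1-1/(2z)$ and $\|\Pi_k\bar\ell\|^2\le\delta$ for $k\ne1$.

Let $H=\sum_ke^{-\Lambda_k/z}\Pi_k$. This is the spherical heat semigroup at time $1/((d-1)z)$. It averages against a probability measure, so $|H\bar\ell|\le z$. As $z\ge8$, the odd function
\[
v=\frac{e^{1/z}}{\|\Pi_1\bar\ell\|}\,H\bar\ell
\]
satisfies $|v|\le z+4$, $\|\Pi_1v\|=1$ and $\|\Pi_kv\|^2\le2\delta e^{-2\Lambda_k/z}$ for $k\ge3$. By \eqref{rot}, the features $v(Ox)$ represent $t+W$, where $W=\sum_{k\ge3\text{ odd}}\|\Pi_kv\|^2P_k$.

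We have $C_1\sqrt\Lambda-2\Lambda/z\le C_1^2z/8$ for all $\Lambda\ge0$. Together with \eqref{room}, this gives
\[
\frac{a\|\Pi_kv\|^2}{\gamma^2\hat f_1(k)}\le\frac{16a}{c_1}\exp\Bigl(\frac{C_1^2z}8-\frac{C_0z}4\Bigr)\le\frac12\qquad\text{for odd }k\ge3.
\]
Hence $R=f_1-a\gamma^{-2}W$ satisfies $\frac12f_1\preccurlyeq R\preccurlyeq f_1$. From $f_1^3-R^3=(f_1-R)(f_1^2+f_1R+R^2)$ we obtain
\[
R^3\preccurlyeq f_1^3\preccurlyeq A^2f_1\preccurlyeq2A^2R .
\]
So $\kappa_1(R)\le C$ by Proposition \ref{p:sine}. Since $at+\gamma^2f_1=a(t+W)+\gamma^2R$, Proposition \ref{p:rules} bounds $\kappa_p(at+\gamma^2f_1)$ by $\sqrt a\,(z+4)+C$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo2}]
For the lower bound, apply Proposition \ref{p:lower} to \eqref{split} with $e=a_0+f_2$ and $B=f_1(1)$. For the upper bound, combine Proposition \ref{p:upper} with $\kappa_1(a_0+f_2)\le C$ and Proposition \ref{p:rules}. The last statement follows by solving for $p$.
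\end{proof}

\begin{proof}[Proof of Corollary \ref{cor2}]
The lower bound is Proposition \ref{p:lower} with $\gamma^2=\varepsilon$ and $B=1$. For the upper bound let $B=1+\tau^2/4+f_1(1)$ and $\gamma^2=\varepsilon/B$. Then $|K_\gamma-K_0|\le\varepsilon$ and $D_\gamma\le d(1-\varepsilon^{2/d})+2\log B$. Now apply Theorem \ref{theo2}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor3}]
For $x,y\in\Sp$ and $r,s\in(0,1]$, homogeneity gives
\[
K_\gamma(rx,sy)=rsK_0(x,y)+\tau^2\gamma^2\,\E\,\sigma'(\omega^\top x)\sigma'(\omega^\top y).
\]
If $\varphi$ represents $K_\gamma$ on the ball with bound $\kappa$, then $2(\varphi(x)-\varphi(x/2))$ therefore represents $K_0$ on the sphere with bound at most $4\kappa$. The odd part of $K_0$ is $at$. Propositions \ref{p:bern} and \ref{p:rules} b) give $16p\kappa^2\ge a(d-1)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{ridge}]
For a function $h$ with Hermite coefficients $h_k$, write $\Gamma_h(t)=\sum_kh_k^2t^k=\E\,h(\omega^\top x)h(\omega^\top y)$.

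a) As in \cite{SAD22}, we obtain an activation by taking square roots of the coefficients of a kernel. We have to check that it is bounded. The Ornstein--Uhlenbeck semigroup $e^{-sN}$ multiplies the $k$-th Hermite coefficient by $e^{-sk}$ and contracts the supremum norm. Thus
\[
h=\frac1{2\sqrt\pi}\int_0^\infty(\sigma-e^{-sN}\sigma)\,s^{-3/2}\,ds
\]
has coefficients $\sqrt k\,\sigma_k$. Integrating the estimate $\|\sigma-e^{-sN}\sigma\|_\infty\le\min\{2\|\sigma\|_\infty,s\|N\sigma\|_\infty\}$ gives $\|h\|_\infty^2\le\frac8\pi\|\sigma\|_\infty\|N\sigma\|_\infty$. By \eqref{coef}, $K_\gamma=\Gamma_\sigma+\tau^2\gamma^2\Gamma_{\sigma'}+\tau^2\Gamma_h$. Mix the three representations as in Proposition \ref{p:rules} a).

b) For bounded $h$ and $-1<t<1$,
\[
\Gamma_h(t)=\frac1{2\pi\sqrt{1-t^2}}\iint h(u)h(v)\exp\Bigl(-\frac{(u+v)^2}{4(1+t)}-\frac{(u-v)^2}{4(1-t)}\Bigr)du\,dv .
\]
The right side is holomorphic in the strip $|\operatorname{Re}t|<1$, with local bounds that depend only on $\|h\|_\infty$. At $t=is$ with $s>0$, the integrand equals $\tilde h(u)\tilde h(v)e^{isuv/(1+s^2)}$, where $\tilde h(u)=h(u)e^{-u^2/(2+2s^2)}$. By the Cauchy--Schwarz inequality and Plancherel's theorem,
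\[
|\Gamma_h(is)|\le\frac{\|\tilde h\|_{L^2(\R)}^2}{\sqrt{2\pi s}}\le\|h\|_\infty^2\sqrt{\frac{1+s^2}{2s}} .
\]
Suppose that $K_\gamma$ has a bounded ridge representation, and let $h_\theta^-$ be the odd part of $h_\theta$. Then $at=\E_\theta\Gamma_{h^-_\theta}(t)-\tau^2\gamma^2\Gamma_{\sigma'-1/2}(t)$ on $(-1,1)$, and hence on the strip. As $\sigma'$ is bounded, we get $as=O(\sqrt s)$ for $s\to\infty$, a contradiction.
\end{proof}

\subsection{Appendix II}

\begin{proposition}\label{p:rules}
\begin{itemize}
\item[a)] For finite or countable sums, $\kappa_p(\sum_iK_i)^2\le\sum_i\kappa_p(K_i)^2$.
\item[b)] If $p\le q$, then $\kappa_q(K)\le\kappa_p(K)\le\sqrt{q/p}\,\kappa_q(K)$.
\item[c)] If $\varphi$ has order $p$ and is continuous in $x\in\Sp$, then $\kappa_p(\cov\varphi)^2\le\E\sup_x|\varphi(x)|^2$.
\end{itemize}
\end{proposition}

\begin{proof}
a) Take representations of $K_i$ bounded by $s_i>0$, and let $s^2=\sum_is_i^2$. Choose $i$ with probability $s_i^2/s^2$ and multiply its features by $s/s_i$.

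b) For the first inequality, pad with zeros. For the second, keep $p$ of the $q$ coordinates, chosen uniformly at random, and multiply by $\sqrt{q/p}$.

c) Let $S=\sup_x|\varphi(x)|$. We may assume $0<\E S^2<\infty$. Replace $d\pi$ by $S^2d\pi/\E S^2$ and $\varphi$ by $\varphi\sqrt{\E S^2}/S$ on $\{S>0\}$.
\end{proof}

The next construction follows Krivine \cite{Kri77} in inverting the power series of a rounding map. Here the inverse series must itself be positive semidefinite, and the hypothesis guarantees this.

\begin{proposition}\label{p:sine}
Let $K\succcurlyeq0$ be continuous on $\Sp$ with $K^3\preccurlyeq A^2K$ for some $A>0$. Then $\kappa_1(K)^2\le(1+\sqrt2)A$.
\end{proposition}

\begin{proof}
By scaling we may take $A=1$. The diagonal shows that $|K|\le1$. By induction, $K^{2j+1}\preccurlyeq K$ for all $j$. On $[-1,1]$ we have $\operatorname{arsinh}s=\sum_{j\ge0}(-1)^jc_js^{2j+1}$ with $c_0=1$, $c_j>0$ and $\sum_jc_j=\arcsin1=\pi/2$. Hence
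\[
\Sigma:=\operatorname{arsinh}K\succcurlyeq(2-\pi/2)K\succcurlyeq0 .
\]
Let $G$ be a measurable version of the centered Gaussian field with continuous covariance $\Sigma$. Then
\[
\E\sin G(x)\sin G(y)=e^{-(\Sigma(x,x)+\Sigma(y,y))/2}\sinh\Sigma(x,y).
\]
So $e^{\Sigma(x,x)/2}\sin G(x)$ represents $K$, and $e^{\Sigma(x,x)}\le e^{\operatorname{arsinh}1}=1+\sqrt2$.
\end{proof}

\begin{proposition}\label{p:coef}
If $\sigma''$ is a finite signed measure, then $\sigma_k^2\lesssim k^{-5/2}$. Under Assumption \ref{ass:rect}, the Taylor coefficients of $f_1$ at odd $k$ and those of $f_2$ at even $k\ge2$ are comparable to
\[
q_k:=(1+k)^{-3/2}w(\sqrt k)^2,
\]
and there is a constant $A$ with $f_i^3\preccurlyeq A^2f_i$ for $i=1,2$ and all $d$.
\end{proposition}

\begin{proof}
Integrating by parts twice and using Fourier inversion gives, for $k\ge2$,
\[
\sigma_k=\frac1{2\pi\sqrt{k!}}\int_\R(i\xi)^{k-2}e^{-\xi^2/2}\mu(\xi)\,d\xi .
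\]
By Stirling's formula, $\rho_k:=\frac1{\pi\sqrt{k!}}\int_0^\infty\xi^{k-2}e^{-\xi^2/2}d\xi\simeq k^{-5/4}$. The first claim follows because $\mu$ is bounded.

For a rectifier and even $k$ we obtain $|\sigma_k|=\rho_k\,\E\mu(\chi_{k-1})$, where $\chi_{k-1}$ is the norm of a standard Gaussian vector in $\R^{k-1}$. The function $\log w$ is Lipschitz, and $\chi_{k-1}-\sqrt k$ is sub-Gaussian uniformly in $k$. Hence $\E\mu(\chi_{k-1})\simeq w(\sqrt k)$, which proves the second claim.

For $0\le j\le k/2$ we have $1+k-j\simeq1+k$ and $\sqrt k-\sqrt{k-j}\le\sqrt j/2$. Therefore
\[
\frac{q_jq_{k-j}}{q_k}\lesssim(1+j)^{-3/2}(1+\sqrt j)^{2\alpha}e^{-\beta\sqrt j}.
\]
The right side is summable in $j$. So the convolutions satisfy $q*q\lesssim q$ and $q*q*q\lesssim q$. The series $f_1^3$ contains only odd powers, and $f_2^3$ contains only even powers of order at least $6$. Thus $A^2f_i-f_i^3$ has nonnegative Taylor coefficients for a suitable $A$.
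\end{proof}

\begin{proposition}\label{p:walk}
Let $g=\sum_{j\text{ odd}}b_jt^j$ with summable $b_j\ge c_1e^{-C_1\sqrt j}$. Then $\hat g(k)\ge c_1e^{-C_1\sqrt{\Lambda_k}}$ for all odd $k$ and all $d$.
\end{proposition}

\begin{proof}
We have $tP_0=P_1$ and, for $l\ge1$,
\[
tP_l=\frac{l+d-2}{2l+d-2}P_{l+1}+\frac l{2l+d-2}P_{l-1}.
\]
Read the coefficients as the transition probabilities of a nearest neighbour Markov chain $(X_j)$ started at $0$. Then $t^j=\E P_{X_j}(t)$. Differentiating the recurrence at $t=1$ shows that $\Lambda_{X_j}-j$ is a martingale. Let $T$ be the hitting time of $k$. Optional stopping gives $\E(T\wedge j)=\E\Lambda_{X_{T\wedge j}}\le\Lambda_k$, and so $\E T\le\Lambda_k$. As $T$ is odd and $s\mapsto e^{-C_1\sqrt s}$ is convex and decreasing,
\[
\hat g(k)=\sum_jb_j\PP(X_j=k)\ge\E b_T\ge c_1e^{-C_1\sqrt{\E T}}\ge c_1e^{-C_1\sqrt{\Lambda_k}}.\qedhere
\]
\end{proof}

\subsection{Appendix III}

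\begin{proposition}\label{p:gauss}
Let $R\succcurlyeq0$ be a polynomial in $t$ of degree at most $m$, where $m\ge1$ and $R(1)=1$. Let $G$ consist of $p$ independent centered Gaussian fields with covariance $R$, and put $S=\sup_x|G(x)|/\sqrt p$. Then, for $s\ge0$,
\[
\PP\Bigl(S>2+2\sqrt{(2d\log(9m)+2s)/p}\Bigr)\le e^{-s}.
\]
Consequently, without the normalization, $\kappa_p(R)^2\le CR(1)\bigl(1+\frac dp\log(m+2)\bigr)$ for an absolute constant $C$.
\end{proposition}

\begin{proof}
The coordinates of $G$ are polynomials of degree at most $m$. Take a Euclidean $1/(4m)$-net of $\Sp$ with at most $(9m)^d$ points. Every point is within geodesic distance $1/(2m)$ of the net. Bernstein's inequality, applied to $\langle u,G\rangle$ for unit vectors $u$, shows that $\sup_x|G(x)|$ is at most twice the maximum over the net. At a fixed point, Gaussian concentration gives $\PP(|G(x)|>\sqrt p+r)\le e^{-r^2/2}$. A union bound proves the first claim. The second follows by integration and Proposition \ref{p:rules} c).
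\end{proof}

\begin{proposition}\label{p:clip}
Let $C_0\ge8$, $z=\sqrt{D_\gamma/p}+C_0$ and $d/p>z^2+1$. For $x$ uniform on $\Sp$ and $\ell(x)=\sqrt{d/p}\,(x_1,\dots,x_p)$,
\[
\E(|\ell(x)|-z)_+^2\le8\gamma^2e^{-C_0z/4}.
\]
\end{proposition}

\begin{proof}
For $1<s<d/p$, \cite[Lemma 2.2]{DG03} gives the first inequality in
\[
\PP(|\ell|^2\ge s)\le s^{p/2}\Bigl(\frac{d-sp}{d-p}\Bigr)^{(d-p)/2}\le(es)^{p/2}\Bigl(1-\frac{sp}d\Bigr)^{(d-p)/2}=:b(s).
\]
Since $z^2\ge4$ and $p\le d/2$, we have $(\log b)'(s)\le\frac p8-\frac p4\le-\frac18$ for $z^2\le s<d/p$. Also $|\ell|^2\le d/p$. Therefore
\[
\E(|\ell|-z)_+^2\le\E(|\ell|^2-z^2)_+\le8b(z^2).
\]
The condition $d/p>z^2+1$ implies $(1-z^2p/d)^{-1}\le1+z^2$. Moreover, $z^2-D_\gamma/p\ge C_0z$, so that
\[
\Bigl(1-\frac{z^2p}d\Bigr)^{d/2}\le\Bigl(1-\frac{D_\gamma}d\Bigr)^{d/2}e^{-(z^2p-D_\gamma)/2}\le\gamma^2e^{-pC_0z/2}.
\]
Finally, $ez^2(1+z^2)\le e^{C_0z/2}$ for $z\ge C_0\ge8$. Hence
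\[
b(z^2)\le\gamma^2\bigl(ez^2(1+z^2)e^{-C_0z}\bigr)^{p/2}\le\gamma^2e^{-C_0z/4}.\qedhere
\]
\end{proof}

\end{document}
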